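# Gaussian Process Based Search in High Dimensions: Short Markov Chains Are Exponentially Faster Than Exact Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random search algorithms for continuous optimization via simulation (COvS) are usually analyzed with exact draws from their sampling distributions, and are often implemented with Markov chains. We show that, for the GPS-C algorithm of Wang, Hong, Jiang and Shen, this substitution changes the complexity exponentially, in favor of the approximation. Let the objective be a sample path of a Gaussian process on $[0,1]^d$ with a smooth product correlation, observed with noise. With exact sampling, the algorithm performs like pure random search: its output after $n$ observations has value of order $\sqrt{\log n}$, up to budgets exponential in $d$. With a coordinate chain of fixed length started at the incumbent, the value has order $n^{2/7}$ until it reaches order $\sqrt d$, which is within a factor $O(\sqrt{\log d})$ of the global optimum. The transition occurs at a chain length of order $(\log n)^{3/2}$. A revised algorithm attains the best possible order $\sqrt n$ for $n\le d$, which corresponds to the complexity of pure adaptive search.

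KEYWORDS: continuous optimization via simulation; random search algorithms; Gaussian process regression; Markov chain sampling; high dimensions.

## 1 Introduction

Simulation models of supply chains, hospitals and traffic networks may have hundreds of continuous decision variables. Random search algorithms are attractive for such COvS problems because they need no gradients and converge globally. Global convergence, however, is obtained by filling the feasible region with design points, which no realistic budget can do in high dimensions. A user needs to know what the algorithm achieves long before that happens.

We study this question for the GPS-C algorithm of Wang et al. (2021, 2025), which extends the discrete algorithm of Sun et al. (2014). It samples from a density proportional to the probability of improvement under a Gaussian process surrogate. Wang et al. give two samplers: an exact acceptance-rejection sampling (ARS) scheme, and a Markov chain coordinate sampling (MCCS) scheme that runs for $T$ steps from the current best solution. Their rate of convergence $\tilde O_p(n^{-1/(d+2)})$ is proved for exact sampling, and its proof applies equally to uniform sampling. Their experiments use the MCCS scheme, which is justified by its convergence as $T\to\infty$. On the Rosenbrock function they find that the dimension matters much less than the rate suggests.

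In the random search literature, the benchmark for dependence on the dimension is pure adaptive search (Zabinsky and Smith 1992). It reaches the best fraction $q$ of the feasible region in about $\log(1/q)$ iterations, whereas pure random search needs $1/q$. It is an idealization, because it samples directly from the improving region. Polynomial bounds for implementable algorithms are known for elliptical, convex and approximately convex problems (Zabinsky et al. 1993, Kalai and Vempala 2006, Belloni et al. 2015). Zabinsky and Linz (2023) treat noisy problems under assumptions on the sampling distributions. In this line of work a Markov chain is a substitute for an ideal sampler.

In the Bayesian optimization literature, nearly $\sqrt n$ cumulative regret is known for smooth priors in a fixed dimension (Iwazaki 2025, Takeno and Iwazaki 2026), with constants that depend on $d$. The large-domain guarantees of Wüthrich et al. (2021) grow like $\sqrt{\log n}$ in the budget. There is strong empirical evidence that local search and sparse perturbations of the incumbent work well in high dimensions (Regis and Shoemaker 2013, Eriksson et al. 2019, Papenmeier et al. 2025). Wu et al. (2023) prove that a local method approaches stationary points at rates polynomial in $d$, and study the values it attains empirically. Benning and Döring (2024) describe the high-dimensional limit of methods that observe exact gradients. To our knowledge, none of this work determines the value attained by a surrogate-based random search algorithm, or how that value depends on the sampler.

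In this paper we determine both for the GPS-C algorithm. The table gives the order of the objective value at the reported solution, in units of the prior standard deviation. The implied constants do not depend on $d$.

| Sampler | Value after $n$ observations | Range |
|---|---|---|
| ARS, or MCCS with $T\gtrsim(\log n)^{3/2}$ (Theorem 1) | $\sqrt{\log n}$ | $\log n\lesssim d$ |
| MCCS with fixed $T$ (Theorem 2) | $n^{2/7}$ | $n\lesssim d^{7/4}$ |
| MCCS with $T=o((\log n)^{3/2})$ (Theorem 2) | at least $n^{2/7-o(1)}$ | $n\le d^{7/4}$ |
| Revised algorithm (Theorem 3) | $\sqrt n$, which is optimal | $n\le d$ |

These results make three contributions. First, the implemented algorithm reaches a value of order $\sqrt d$ with $O(d^{7/4})$ observations, while the algorithm it is meant to approximate needs $e^{\Omega(d)}$. Second, in sufficiently high dimension, the logarithm of the budget needed to reach level $u$ has order $\log u+\min\{u^2,T^{2/3}\}$. Third, raising one parameter as the search progresses gives the complexity of pure adaptive search on noisy nonconvex objectives, down to fractions $q=e^{-\Omega(d)}$.

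Our measure of one-step progress is the knowledge gradient of Frazier et al. (2009), and the martingale view of the surrogate is that of Bect et al. (2019). We also use an anchored decomposition of a product space (see Kuo et al. 2010). The new ingredients are a multiscale escape estimate for the chain, a gain estimate with the matching dependence on $T$, and a bound on what can be learned by sampling near the incumbent. The last of these carries the analysis to budgets much larger than $d$.

The results have limitations. The prior and the noise variance are correctly specified. The correlation lengths stay fixed as $d$ grows, unlike those recommended by Hvarfner et al. (2024). The constants are not optimized, and we do not claim that the theorems explain any particular low-dimensional experiment.

Section 2 describes the problem and the algorithm. Section 3 treats exact sampling and long chains. Section 4 treats short chains and the revised algorithm. Section 5 concludes, and the Appendix contains the remaining proofs.

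## 2 The Problem and the GPS-C Algorithm

We wish to maximize $g(x)=\mathbb E[G(x;\omega)]$ over $\mathcal X=[0,1]^d$ from simulation observations $G(x)$.

**Assumption 1.** The objective $g$ is a sample path of a centered Gaussian process with covariance $\rho(x-y)=\prod_{j=1}^d\rho_j(x_j-y_j)$. Each $\rho_j$ is a $C^4$ correlation function on $\mathbb R$. For constants $0<\theta\le\Theta$,
$$\rho_j^{(4)}(0)\le\Theta\qquad\text{and}\qquad e^{-\Theta s^2}\le\rho_j(s)\le e^{-\theta s^2}\quad\text{for }|s|\le1 .$$

This covers the Gaussian correlation of Wang et al. (2021, Assumption 4) with parameters in a fixed compact subset of $(0,\infty)$. It also covers products of Matérn correlations of smoothness greater than 2. It implies
$$2\theta\le-\rho_j''(0)\le2\Theta,\qquad|\rho_j''(s)|\le2\Theta,\qquad|\rho_j''(s)-\rho_j''(0)|\le\Theta s^2/2. \tag{1}$$

**Assumption 2.** The simulation noises are independent $\mathcal N(0,\lambda^2)$ variables, independent of $g$, with known $\lambda>0$.

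Two facts help to interpret objective values. Dudley's entropy bound gives $\mathbb E\max g=O(\sqrt{d\log d})$. Also, $\mathbb E\operatorname{vol}\{g\ge u\}=\bar\Phi(u)$, where $\bar\Phi$ is the standard normal tail function. Hence, for $u\ge0$,
$$\mathbb P\big(\operatorname{vol}\{g\ge u\}>e^{-u^2/4}\big)\le e^{-u^2/4}. \tag{2}$$

### 2.1 Gaussian Process Regression

The algorithm starts with $n_0$ observations and adds $r$ in each iteration. Let $\mathcal F_t$ be the history after $t$ iterations and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Let $\mu_t$, $k_t$ and $\sigma_t^2(x)=k_t(x,x)$ be the conditional mean, covariance and variance of $g$. The *incumbent* $x_t^*$ is a measurably chosen maximizer of $\mu_t$, and $c_t=\mu_t(x_t^*)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\rho$, with norm $\|\cdot\|$, and let $\kappa_x=\rho(\cdot-x)$. Then $\sup_x|f(x)|\le\|f\|$ for $f\in\mathcal H$. Euclidean length is written $|\cdot|$. If $A_t=\sum_i\kappa_{x_i}\otimes\kappa_{x_i}$, where the sum runs over the design points, then
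$$k_t(x,y)=\langle\kappa_x,(I-P_t)\kappa_y\rangle,\qquad P_t=A_t(A_t+\lambda^2I)^{-1},\qquad0\preceq P_t\preceq I .$$
The trace of $P_t$ counts the directions of $\mathcal H$ that have been learned. The following standard facts hold for every adaptive design.

**(F1)** Given $\mathcal F_t$ and the next design points $y_1,\dots,y_r$, the increment $\mu_{t+1}-\mu_t$ is a centered Gaussian element of $\mathcal H$ with covariance $P_{t+1}-P_t$. This operator has rank at most $r$, norm at most 1 and trace at most $\lambda^{-2}\sum_i\sigma_t^2(y_i)$. Hence $\mathbb E_t\|\mu_{t+1}-\mu_t\|^4\le3r^2$, and $\|\mu_t\|^2-\operatorname{tr}P_t$ is a martingale with mean zero.

**(F2)** The standardized one-step prediction errors $\xi_1,\xi_2,\dots$ of the observations are independent standard normal variables. By the Cauchy–Schwarz inequality, $\mu_t(x)^2\le\lambda^{-2}\sum_i\rho(x-x_i)^2\sum_i\xi_i^2$.

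**(F3)** For a finite stopping time $t_0$ and $u>0$,
$$\mathbb P\Big(\inf_{t\ge t_0}c_t\le c_{t_0}-u\ \Big|\ \mathcal F_{t_0}\Big)\le u^{-2}.$$
Indeed, $c_t\ge\mu_t(x_{t_0}^*)$, and the latter is a martingale with total conditional variance at most 1. Also, $\mathbb P(|g(x_t^*)-c_t|\ge u)\le u^{-2}$ for each $t$.

**(F4)** If any algorithm reports $\hat x$ after $n$ observations, then $\mathbb E\,g(\hat x)^2\le n+1$. This follows from (F1), because the trace is at most $n$.

### 2.2 The GPS-C Algorithm

The algorithm has a variance floor $\underline\tau^2>0$ and caps $\underline M<\overline M$. Let $[\cdot]$ denote clipping to $[\underline M,\overline M]$. The sampling density is proportional to
$$p_t(x)=\bar\Phi(z_t(x)),\qquad z_t(x)=\frac{[c_t]-[\mu_t(x)]}{\max\{\sigma_t(x),\underline\tau\}}\ge0 .$$

The *ARS scheme* returns an exact draw from this density. The *MCCS scheme* starts at $x_t^*$, takes $T$ steps and returns its final state. In each step it picks a coordinate uniformly and proposes a uniform value in $[0,1]$ for it. It accepts the move from $y$ to $y'$ with probability $\min\{1,p_t(y')/p_t(y)\}$.

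**Step 0 (Initialization).** Observe $n_0$ independent uniform points. Set $t=0$ and compute $\mu_0$, $\sigma_0$ and $x_0^*$.

**Step 1 (Sampling).** Draw $r$ points independently with the chosen scheme, and observe each once.

**Step 2 (Calculation).** Increase $t$ by one and compute $\mu_t$, $\sigma_t$ and $x_t^*$.

**Step 3 (Stopping).** If $t=N$, report $x_N^*$. Otherwise return to Step 1.

The budget is $n=n_0+rN$. The algorithm of Wang et al. (2021) has $n_0=r$.

Throughout, $a$ and $C$ denote positive constants that may change from line to line. They depend only on $\theta,\Theta,\lambda,\underline\tau,r,n_0$ and the confidence parameter $\delta$, and never on $d$, $n$ or $T$. The letter $K$ denotes a quantity of the form
$$K=\exp(CT^{2/3}),$$
which may also change from line to line.

## 3 Exact Sampling and Long Chains

The density $p_t$ is largest at the incumbent, but the neighborhood of the incumbent has very little volume. We show that a long chain leaves this neighborhood and ends far from every design point. We first identify moves that are accepted with constant probability. We then follow the escape through a sequence of scales, and finally deduce the value of the reported solution.

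### 3.1 The Acceptance Probabilities

Let $\ell=\log n$. Call a set of at most $n$ observations *scattered* if the design points have pairwise squared distances at least $24\ell/\theta$ and all $|G(x_i)|\le3\sqrt{(1+\lambda^2)\ell}$.

For scattered data, the correlations between design points are at most $n^{-24}$. Any $y\in\mathcal X$ has squared distance at least $6\ell/\theta$ from all design points except a nearest one, say $b$. Consequently, for large $n$,
$$\mu_t(w)=\frac{G(b)\rho(w-b)}{1+\lambda^2}+O(n^{-4}),\qquad\sigma_t^2(w)=1-\frac{\rho(w-b)^2}{1+\lambda^2}+O(n^{-4}). \tag{3}$$
This holds at $w=y$ and at every $w$ that differs from $y$ in one coordinate.

Put $D(y)=|y-b|^2$, with $D(y)=\infty$ if there are no data. Call $y$ *$h$-mobile* if $\ell h^2e^{-\theta D(y)/2}\le1$. The following lemma is proved in the Appendix.

**Lemma 1.** *There is a constant $a_0\in(0,1]$ with the following property. Suppose that the data are scattered, $C\le\ell\le d$, $\ell^{-1/2}\le h\le1/4$, and $y$ is $h$-mobile. Then, for at least $d/2$ coordinates, every proposal from $y$ with displacement at most $2h$ is accepted with probability at least $a_0$.*

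Near a design point the guaranteed steps have length $\ell^{-1/2}$. Longer steps become available as the chain moves away.

### 3.2 The Escape of the Chain

**Proposition 1.** *Suppose that the data are scattered and $C\le\ell\le d/C$. Let $\mathcal B\subset\mathcal X$ be a set of at most $n$ points that contains the design points. Let $y$ be drawn by the ARS scheme, or by the MCCS scheme with $T\ge C\ell^{3/2}$ and any starting point. With probability at least $1-n^{-3}$, we have $|y-b|^2\ge24\ell/\theta$ for all $b\in\mathcal B$.*

*Proof.* Fix $b\in\mathcal B$ and $h\in[\ell^{-1/2},1/4]$. Define
$$\psi_j(y)=\min\{1,(y_j-b_j)^2/h^2\},\qquad S=\sum_j\psi_j,\qquad V=e^{-S}.$$
Then $|y-b|^2\ge h^2S(y)$. Consider one step from an $h$-mobile point $y$ to $y'$.

A move in coordinate $j$ increases $V$ only if it lands within $h$ of $b_j$, which has probability at most $2h$. The relative increase is at most $e^{\psi_j(y)}-1\le2\psi_j(y)$. The expected relative increase is therefore at most $4hS(y)/d$.

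If $S(y)\le d/16$, at most $d/4$ coordinates have $|y_j-b_j|>h/2$. At least $d/4$ of the others are covered by Lemma 1. Each of these has an interval of proposals of length $h/2$ on which $h\le|y_j'-b_j|\le3h/2$. Such a move multiplies $V$ by at most $e^{-3/4}<1/2$. The expected relative decrease is therefore at least $a_0h/16$.

Put $\beta=a_0/128$. Treating $S(y)\le\beta d$ and $S(y)>\beta d$ separately gives
$$\mathbb E\,V(y')\le(1-4\beta h)V(y)+5he^{-\beta d}. \tag{4}$$
Let $B=1536/\theta$ and $L(h)=\lceil(B+5)\ell/(4\beta h)\rceil$. Consider the event that the chain takes $L(h)$ specified consecutive steps from $h$-mobile points and ends with $S\le B\ell$. By iterating (4) and applying Markov's inequality, its probability is at most
$$n^B\big(e^{-4\beta hL(h)}+2e^{-\beta d}/\beta\big)\le2n^{-5}. \tag{5}$$

Now take $h_i=2^i\ell^{-1/2}$ for $0\le i\le i_*$, where $1/8<h_{i_*}\le1/4$. Then $L_*=\sum_iL(h_i)\le C\ell^{3/2}$. We examine only the last $L_*$ steps of the chain, and count time from the first of them. By a union bound over scales, times and $b\in\mathcal B$, none of the events in (5) occurs, except with probability $n^{-3}$.

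We claim that, in this case, from time $L(h_0)+\dots+L(h_i)$ onward the chain has squared distance at least $B\ell h_i^2=B4^i$ from $\mathcal B$. This holds for $i=0$ because every point is $h_0$-mobile. It passes from $i$ to $i+1$ because $D(y)\ge B4^i$ implies $4^{i+1}e^{-\theta D(y)/2}\le1$. At $i=i_*$ the squared distance is at least $B\ell/64=24\ell/\theta$.

The sampling density is invariant for the chain. An exact draw therefore has the law of the output of a chain started from that density, which covers the ARS scheme. □

### 3.3 The Value of the Reported Solution

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There is a constant $C$ such that the following holds for all caps and all $n,d$ with $C\le\log n\le d/C$. If the GPS-C algorithm uses the ARS scheme, or the MCCS scheme with $T\ge C(\log n)^{3/2}$, then*
$$\mathbb P\left\{\left|g(x_N^*)-\sqrt{\frac{2\log n}{1+\lambda^2}}\right|\le C\right\}\ge1-\delta .$$

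*Proof.* Suppose that the data at the start of a batch are scattered. Apply Proposition 1 to each point of the batch, adding the earlier points of that batch to $\mathcal B$. The initial design is the case with no data.

If the new points are separated as in the proposition, reveal their observations one at a time. By (3),
$$G(x_i)=\sqrt{1+\lambda^2}\,\xi_i+O\big(n^{-4}(1+|\xi_i|)\big).$$
All $|\xi_i|\le2\sqrt\ell$, except with probability $2/n$. By induction, the final data are scattered with probability at least $1-3/n$.

On this event, if $\max_i\xi_i\ge0$, (3) gives $c_N=\max_i\xi_i/\sqrt{1+\lambda^2}+O(n^{-3})$. Since $\max_{i\le n}\xi_i-\sqrt{2\log n}\to0$ in probability, (F3) completes the proof. □

The same proof, with a constant density, gives the same formula for pure random search. Throughout this range of budgets, exact adaptive sampling improves on it by at most a bounded amount.

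## 4 Rate of Progress with Short Chains

We now use the MCCS scheme started at the incumbent. We assume $\underline M\le-\sqrt d$ and $\overline M\ge\sqrt d$, so that the caps do not cut off the values of interest.

The exponent $2/7$ has a simple origin. At level $c$, accepted moves have length about $c^{-1/2}$ and occur with frequency about $c^{-1/2}$. Each raises the level by about $c^{-2}$ on average, provided that it probes a direction that is still unknown. This suggests $dc/dt\approx c^{-5/2}$.

The proof has three steps. We establish this gain while most directions at the incumbent are unknown. We show that they remain unknown for about $d^{7/4}$ iterations. We then combine the two estimates.

Set
$$m=m_0T^{1/3},\qquad\epsilon=\epsilon_0m^{-4},\qquad\Lambda=100T^2/\epsilon^2,$$
where $m_0\ge2$ is a large constant and $\epsilon_0$ is a small one. Assume $d\ge\Lambda$. Let $\nu$ be the first $t$ at which
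$$\operatorname{tr}P_t+\|\mu_t\|^2>d/\Lambda\quad\text{or}\quad x_t^*\text{ has more than }3d/4\text{ coordinates in }\{0,1\}. \tag{6}$$

For $t<\nu$ the caps are inactive. With $\Delta(y)=c_t-\mu_t(y)$ and $\bar\tau=\max\{1,\underline\tau\}$, we then have
$$\Delta(y)/\bar\tau\le z_t(y)\le\Delta(y)/\underline\tau,\qquad2p_t(y)\le e^{-z_t(y)^2/2}. \tag{7}$$
A proposal $y$ is accepted with probability at least $2p_t(y)$, with equality when the chain is at $x_t^*$.

### 4.1 The Gain of One Iteration

Fix $t<\nu$, condition on $\mathcal F_t$, and write $x=x_t^*$, $c=c_t$ and $v=1-\sigma_t^2(x)$. Let $J=(J_1,\dots,J_T)$ be the coordinates picked by the chain. The chain stays in the *face* of points that agree with $x$ outside $J$.

**Lemma 2.** *There is $\zeta=\zeta(J)\ge0$ with $\mathbb E_t\zeta^2\le\epsilon^2/100$ such that every $y$ in the face satisfies, with $\varrho=\rho(y-x)$,*
$$|\mu_t(y)-c\varrho|\le\zeta,\qquad|\sigma_t^2(y)-(1-v\varrho^2)|\le2\zeta,\qquad|k_t(x,y)-(1-v)\varrho|\le\zeta. \tag{8}$$
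*Call $J$ good if its entries are distinct, $\zeta\le\epsilon$ and $0<x_{J_T}<1$. Then $J$ is good with probability at least $1/5$. Moreover, $c\ge-1$.*

*Proof.* The space $\mathcal H$ is the tensor product of the spaces of the $\rho_j$. Split the $j$th factor into the span of $\rho_j(\cdot-x_j)$ and its orthogonal complement. This gives an orthogonal decomposition $\mathcal H=\bigoplus_S\mathcal H_S$, where $S$ lists the factors in which the complement is taken.

Let $\Pi$ project onto the sum of the $\mathcal H_S$ with $\emptyset\ne S\subseteq\{J_1,\dots,J_T\}$. Each nonempty $S$ is included with probability at most $T/d$. Thus
$$\zeta^2:=\|\Pi\mu_t\|^2+\operatorname{tr}(\Pi P_t)$$
has mean at most $T/\Lambda\le\epsilon^2/100$. For $w$ in the range of $\Pi$,
$$|\langle\mu_t,w\rangle|\le\zeta\|w\|,\qquad\|P_tw\|\le\zeta\|w\|. \tag{9}$$
On the face, $\kappa_y=\varrho\kappa_x+\Pi\kappa_y$, and (8) follows.

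A repeated coordinate and the event $\zeta>\epsilon$ each have probability at most $1/100$. Also, $\mathbb P(0<x_{J_T}<1)\ge1/4$. So $J$ is good with probability at least $1/5$.

Finally, take $y$ in a good face with $|y-x|=1/2$. Since $c\ge\mu_t(y)\ge c\varrho-\epsilon$, we get $c\ge-\epsilon/(1-e^{-\theta/4})\ge-1$. □

On a good face, therefore, the whole history looks like information about the single point $x$.

One observation at $y$ changes $\mu_t$ into $\mu_t+\xi\phi_y$, where $\xi$ is standard normal and $\phi_y=k_t(\cdot,y)/\sqrt{\sigma_t^2(y)+\lambda^2}$. Its knowledge gradient is
$$\Gamma(y)=\mathbb E\max_{w\in\mathcal X}\big\{\mu_t(w)-c+\xi(\phi_y(w)-\phi_y(x))\big\}\ge0 .$$
By Jensen's inequality, $\mathbb E_tc_{t+1}-c\ge\mathbb E_t\Gamma(y)$, where $y$ is the first point of the batch. The next lemma is proved in the Appendix.

**Lemma 3.** *Let $J$ be good.*

*(a) If $y$ is in the face and $|y-x|\ge1/4$, then $\Gamma(y)\ge e^{-C(2+c)^2}$.*

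*(b) Let $j=J_T$, and let $\mathbf e=\pm e_j$ point from $x_j$ toward a farthest endpoint of $[0,1]$. Let $y'$ be in the face, with $y_j'=x_j$ and $|y'-x|\le1$. There is a constant $\bar h\in(0,1/2]$ such that, for $0<h\le\bar h$, the set*
$$\{s\in[0,h]:\Gamma(y'+s\mathbf e)\ge ah^2/(2+c)\}$$
*has measure at least $h/2$.*

Part (a) is the gain from a lucky observation. Part (b) is the gain from learning about one partial derivative.

**Proposition 2.** *For $t<\nu$, we have $\mathbb E_tc_{t+1}-c_t\ge K^{-1}(2+c_t)^{-5/2}$.*

*Proof.* Condition on a good $J$.

*Case 1: $c\le m$.* With probability at least $1/2$, the first proposal has displacement at least $1/4$. By (7) and (8), it is accepted with probability at least $2\bar\Phi((m+1)/\underline\tau)\ge K^{-1}$. Its coordinate is never picked again, so Lemma 3(a) gives a gain of at least $K^{-1}$.

In the other two cases we first show that, with probability at least $K^{-1}$, the state $y'$ before the last step satisfies
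$$|y'-x|\le1,\qquad c\,(1-\rho(y'-x))\le Cm. \tag{10}$$
This is trivial if $T=1$, so let $T\ge2$.

*Case 2: $c\ge m^2$.* A proposal from $x$ with displacement $s$ has $\Delta\ge acs^2-1$. By (7), a step from $x$ is accepted with probability at most $Cc^{-1/2}\le C/m$. This is at most $1/2$ when $m_0$ is large. The first $T-1$ proposals are all rejected with probability at least $e^{-2CT/m}\ge K^{-1}$, and then $y'=x$.

*Case 3: $m<c<m^2$.* Put $s_0=\frac12\sqrt{m/c}$. With probability at least $s_0/2\ge K^{-1}$, the first proposal $y'$ has displacement in $[s_0/2,s_0]$. Writing $\varrho'=\rho(y'-x)$, we then have $am\le c(1-\varrho')\le Cm$. So $y'$ is accepted with probability at least $K^{-1}$.

To see that the chain can stay there, define
$$z^\circ(\varrho)=\frac{c(1-\varrho)}{\max\{\sqrt{1-v\varrho^2},\underline\tau\}} .$$
By (8), $z_t(y)$ and $z^\circ(\rho(y-x))$ are at most $Cm^2$ on the face and differ by at most $Cm^2\epsilon$. Since $|(\log\bar\Phi)'(z)|\le1+z$ for $z\ge0$,
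$$|\log p_t(y)-\log\bar\Phi(z^\circ(\rho(y-x)))|\le Cm^4\epsilon\le1 .$$
For almost every $\varrho\in(0,1)$,
$$-\frac{d}{d\varrho}\log z^\circ(\varrho)\ge\frac1{1-\varrho}-\frac{\varrho}{1-\varrho^2}\ge1 .$$

A proposal from $y'$ with displacement $s$ in a new coordinate has correlation $\varrho\le\varrho'-as^2$ with $x$. Since $z^\circ(\varrho')\ge am$, it follows that $z^\circ(\varrho)^2-z^\circ(\varrho')^2\ge am^2s^2$. The function $e^{z^2/2}\bar\Phi(z)$ is decreasing, so the proposal is accepted with probability at most $e^{2-am^2s^2/2}$.

Integrating over $s$ gives an acceptance probability of at most $C/m$, where $C$ does not depend on $m_0$. As in Case 2, steps $2,\dots,T-1$ are all rejected with probability at least $K^{-1}$. This proves (10).

*The last step.* Given (10), take $h=\bar h(2+c)^{-1/2}$. Every proposal $y'+s\mathbf e$ with $0\le s\le h$ has $\Delta\le Cm+c\Theta h^2+\epsilon\le Cm$, and is accepted with probability at least $K^{-1}$. By Lemma 3(b), the gain is at least $K^{-1}h^3/(2+c)$. □

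The next lemma, proved in the Appendix, converts a gain estimate into a bound on the time spent at low levels.

**Lemma 4.** *Suppose that $\mathbb E_tc_{t+1}-c_t\ge K^{-1}(2+c_t)^{-\gamma}$ for $t<\nu$, where $1\le\gamma\le3$. Then, for $u\ge2$,*
$$\mathbb E\,\#\{t<\nu:c_t\le u\}\le Ku^{\gamma+1}.$$

For the GPS-C algorithm we obtain
$$\mathbb E\,\#\{t<\nu:c_t\le u\}\le Ku^{7/2},\qquad u\ge2. \tag{11}$$

### 4.2 The Growth of the Learned Subspace

It remains to show that $\nu$ is large. The trivial bound $\operatorname{tr}P_N\le n$ is useful only for $n\ll d$. To go further, we use the fact that the chain rarely moves far. Its proof is in the Appendix.

**Lemma 5.** *For $t<\nu$, the output $y$ of the chain satisfies $\mathbb E_t[1-\rho(y-x_t^*)]\le K(2+c_t)^{-3/2}$.*

This is not enough by itself, because the incumbent moves and may jump between nearly tied peaks. Observations along its path could in principle reveal many directions. The following lemma rules this out without tracking the path. It holds for every sampling rule.

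**Lemma 6.** *Let $y_{t,1},\dots,y_{t,r}$ be the points drawn at time $t$. For $N\ge2$, put*
$$Q=\mathbb E\sum_{t<N\wedge\nu}\sum_{i=1}^r[1-\rho(y_{t,i}-x_t^*)].$$
*Then $\mathbb E\operatorname{tr}P_{N\wedge\nu}\le C(Q+\sqrt N\log^2N)$.*

*Proof.* Freeze $\mu_t$ and $c_t$ at time $N\wedge\nu$. Let
$$W=\mathbb E\sum_{t<N\wedge\nu}\sum_{i=1}^r[\sigma_t^2(x_t^*)+\sigma_t^2(y_{t,i})].$$
By (F1), $\mathbb E\operatorname{tr}P_{N\wedge\nu}\le n_0+W/\lambda^2$. Hence $\mathbb Ec_N-\mathbb Ec_0\le C(1+\sqrt W)$, and it suffices to bound $W$.

The variables $\eta_t=\mu_{t+1}(x_t^*)-c_t$ are martingale differences that vanish after freezing. Before freezing, and given the batch, $\eta_t$ is centered normal. Its standard deviation is at most 1 and at least $|k_t(x_t^*,y_{t,i})|/\sqrt{1+\lambda^2}$ for each $i$. Conditioning reduces the variance of $g(x)-g(y)$, so
$$\sigma_t^2(x)+\sigma_t^2(y)\le2k_t(x,y)+2(1-\rho(x-y)).$$
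Therefore
$$W\le2Q+C\,\mathbb E\sum_t|\eta_t|. \tag{12}$$

Consider a block of times $p\le t<q$, and let $H$ be the sum of its $\eta_t$. Since $c_{t+1}\ge\mu_{t+1}(x_t^*)$, we have $c_q-c_p=H+R$ with $R\ge0$ and $\mathbb ER=\mathbb Ec_q-\mathbb Ec_p$. Also,
$$c_q-c_p\ge\mu_q(x_p^*)-\mu_p(x_p^*).$$
The right-hand side has mean absolute value at most $s_p:=\mathbb E[\sigma_p(x_p^*)\mathbb 1_{p<N\wedge\nu}]$. Since $\mathbb EH=0$,
$$\mathbb E|H|=2\mathbb EH^-\le2(\mathbb Ec_q-\mathbb Ec_p+s_p).$$

Let $S^2$ be the sum of the $\eta_t^2$ in the block. The weak-type inequality for the square function of a martingale (Burkholder 1973, Theorem 3.1) states that $\mathbb P(S>u)\le3\mathbb E|H|/u$. We integrate it over $[1/N,N^2]$ and use $\mathbb ES^2\le N$ beyond $N^2$. This gives
$$\mathbb ES\le2/N+9\,\mathbb E|H|\log N .$$

Let $B=\lceil\sqrt N\rceil$. Cut $\{0,\dots,N-1\}$ into blocks at the residue class modulo $B$ that minimizes the sum of the $s_p$. By the Cauchy–Schwarz inequality, the sum of $s_p$ over the starting times of the blocks is at most $1+\sqrt{NW}/B\le1+\sqrt W$. In each block, $\sum|\eta_t|\le\sqrt B\,S$. Thus (12) becomes
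$$W\le2Q+CN^{1/4}(\log N)(1+\sqrt W),$$
which implies the claim. □

The mechanism is that large variance at the incumbent would make $c_t$ fluctuate strongly. But $c_t$ cannot fall much, and it cannot rise much on average.

The second condition in (6) concerns the boundary. If all early observations are negative, the maximizer of $\mu_t$ may be a distant vertex. The initial design guards against this. Define
$$\mathcal E=\{c_t\ge2\text{ for all }t\ge0\}.$$
As $d\to\infty$, the initial points move apart, and their conditional means converge to independent $\mathcal N(0,1/(1+\lambda^2))$ variables. By (F3),
$$\mathbb P(\mathcal E)\ge(1-u^{-2})\,\mathbb P(c_0\ge2+u),\qquad u>1. \tag{13}$$
Hence, for $d\ge C$, we have $\mathbb P(\mathcal E)\ge a$ for every $n_0\ge1$. We have $\mathbb P(\mathcal E)\ge1-\delta/2$ if $n_0$ exceeds a threshold that depends only on $\delta$ and $\lambda$. We call such an $n_0$ *sufficient for $\delta$*.

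The following lemma is proved in the Appendix.

**Lemma 7.** *Suppose that (11) holds and that each new design point is drawn either uniformly or by a $T$-step coordinate chain started at the incumbent. Let $N\le d^2$. The probability that $\mathcal E$ occurs, $\nu\le N$, and the second condition in (6) holds at time $\nu$ is at most $Kd^{-1/50}$.*

**Proposition 3.** *For $2\le N\le d^2$,*
$$\mathbb E\|\mu_{N\wedge\nu}\|^2\le KN^{4/7},\qquad\mathbb P(\mathcal E\cap\{\nu\le N\})\le KN^{4/7}/d+Kd^{-1/50}.$$

*Proof.* Group the iterations by the dyadic size of $c_t$. By Lemma 5 and (11),
$$Q\le K\sum_{u=2,4,8,\dots}u^{-3/2}\min\{N,u^{7/2}\}\le KN^{4/7}.$$
Since $\sqrt N\log^2N\le CN^{4/7}$, Lemma 6 and (F1) give the first bound. Markov's inequality then handles the first condition in (6), and Lemma 7 handles the second. □

### 4.3 The Rate of Progress of the GPS-C Algorithm

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\underline M\le-\sqrt d$ and $\overline M\ge\sqrt d$. Let the GPS-C algorithm use the MCCS scheme with $T\ge1$ steps from the incumbent, and let $n_0$ be sufficient for $\delta$. There is a constant $C$ such that, with $K=\exp(CT^{2/3})$, for all $n,d\ge K$,*
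$$\mathbb P\big\{g(x_N^*)\ge K^{-1}\min(n^{2/7},\sqrt d)\big\}\ge1-\delta .$$
*If in addition $n\le d^{7/4}/K$, then*
$$\mathbb P\big\{g(x_N^*)\le Kn^{2/7}\big\}\ge1-\delta .$$
*The bound $\mathbb E\,g(x_N^*)\ge K^{-1}\min(n^{2/7},\sqrt d)$, for $n,d\ge K$, holds for every $n_0\ge1$, including $n_0=r$.*

*Proof.* Let $K_1$ be a value of $K$ that is valid in (11) and Proposition 3. Put $\delta'=\delta/10$ and
$$N'=\min\{N,\lfloor(\delta'd/K_1)^{7/4}\rfloor\},\qquad u=(\delta'N'/K_1)^{2/7}.$$
Choose $K$ so large that $n,d\ge K$ implies $K_1d^{-1/50}\le\delta'$ and $u^2\ge20/\delta'$.

By Proposition 3, $\mathbb P(\nu>N')\ge\mathbb P(\mathcal E)-2\delta'$. By (11) and Markov's inequality, the probability that $\nu>N'$ and $c_t\le u$ for all $t<N'$ is at most $\delta'$. Apply (F3) at the first time that $c_t>u$. With probability at least $\mathbb P(\mathcal E)-4\delta'$, we get $c_N\ge u/2$ and $g(x_N^*)\ge u/4$. This proves the lower bound.

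If $n\le d^{7/4}/K$ and $K$ is large enough, then $N'=N$. On $\{\nu>N\}$ we have $c_N\le\|\mu_{N\wedge\nu}\|$. This is at most $(K_1N^{4/7}/\delta')^{1/2}$, except with probability $\delta'$. The upper bound follows from (F3).

For arbitrary $n_0$, take $\delta'$ to be one eighth of the constant lower bound on $\mathbb P(\mathcal E)$. For any fixed $x$, the negative part of $c_N$ is at most $|\mu_N(x)|$, whose mean is at most 1. Hence $\mathbb E\,g(x_N^*)=\mathbb Ec_N\ge au-1$, which suffices after enlarging $K$. □

Theorems 1 and 2 meet at $T\asymp(\log n)^{3/2}$. If $T=o((\log n)^{3/2})$, then $K=n^{o(1)}$, and the value is at least $n^{2/7-o(1)}$ for $n\le d^{7/4}$. If $T\ge C(\log n)^{3/2}$, the value has order $\sqrt{\log n}$. The collapse occurs long before the chain mixes, since its output is singular with respect to the sampling density whenever $T<d$.

We can restate the results in terms of cost. Let $n_0$ be sufficient for $\delta=1/4$. Let $n(u)$ be the smallest budget for which $\mathbb P\{g(x_N^*)\ge u\}\ge1/2$.

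**Corollary 1.** *Let $u\ge C$. For the ARS scheme and $d\ge Cu^2$, we have $\log n(u)\asymp u^2$. For the MCCS scheme, under the conditions of Theorem 2 and for $d\ge Ku^2$,*
$$K^{-1}u^{7/2}\le n(u)\le Ku^{7/2}\qquad\text{and}\qquad\log n(u)\asymp\log u+\min\{u^2,T^{2/3}\}.$$
*The constants implied by $\asymp$ do not depend on $u$, $T$ or $d$.*

*Proof.* By (F4), $n(u)\ge u^2/2-1$, which takes care of the small budgets excluded from the theorems. The statement for the ARS scheme then follows from Theorem 1, and the first pair of bounds follows from Theorem 2.

Theorem 1 also excludes all budgets with $\log n\le a\min\{u^2,T^{2/3}\}$. If $T^{2/3}\ge Cu^2$, it shows that $\log n=O(u^2)$ suffices. Otherwise $n(u)\le Ku^{7/2}$ gives the required upper bound. □

In particular, fix $T$ and let $u$ be a small multiple of $\sqrt d$. The MCCS scheme needs on the order of $d^{7/4}$ observations, and the ARS scheme needs $e^{\Omega(d)}$.

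### 4.4 A Revised GPS-C Algorithm

The exponent is $2/7$ rather than $1/2$ because a fixed floor forces ever shorter steps as $c_t$ grows. We therefore replace Step 1 as follows.

**Step 1′ (Sampling).** Draw $r$ points independently. Each is uniform with probability $1/2$. Otherwise it is drawn by the MCCS scheme with $\underline\tau$ replaced by $\max\{\underline\tau,c_t\}$. Observe each point once.

The uniform draws supply the lower bound on the sampling law on which the global convergence proof of Wang et al. (2021) rests. They are not needed for the next result.

**Theorem 3.** *Fix $T$, and allow constants to depend on it. Under the conditions of Theorem 2, the revised algorithm satisfies, for all $n,d\ge C$,*
$$\mathbb P\big\{g(x_N^*)\ge C^{-1}\sqrt{\min(n,d)}\big\}\ge1-\delta .$$
*Conversely, the output $\hat x$ of any algorithm after $n$ observations satisfies $\mathbb P\{g(\hat x)\ge\sqrt{(n+1)/\delta}\}\le\delta$.*

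*Proof.* Lemmas 2 and 3 do not involve the floor. Let $t<\nu$ and let $J$ be good. With the new floor, (8) gives $z_t\le C$ on the face, so every proposal is accepted with probability at least $a$.

With constant probability, the first $T-1$ proposals have displacements at most $1/(2\sqrt T)$, so that $|y'-x_t^*|\le1$. Lemma 3(b) with $h=\bar h$ gives
$$\mathbb E_tc_{t+1}-c_t\ge a/(2+c_t).$$
By Lemma 4, $\mathbb E\#\{t<\nu:c_t\le u\}\le Cu^2$. In particular, Lemma 7 applies.

Since $\operatorname{tr}P_t\le n_0+rt$, we obtain $\mathbb P(\mathcal E\cap\{\nu\le N'\})\le CN'/d+Cd^{-1/50}$ for $1\le N'\le d$. Now repeat the proof of Theorem 2 with $N'=\min\{N,\lfloor\delta'd/C\rfloor\}$ and $u=(\delta'N'/C)^{1/2}$. The converse follows from (F4). □

By (2), for small $q\ge e^{-ad}$, the revised algorithm reaches the best fraction $q$ of the feasible region with $O(\log(1/q))$ noisy observations. This is the order achieved by pure adaptive search. A purpose-built finite-difference design can also reach the value $\sqrt n$. The content of Theorem 3 is that the sequential random search algorithm does so with constant batch size and no knowledge of the budget.

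## 5 Conclusions

The two samplers of the GPS-C algorithm have very different complexities in high dimensions. Exact sampling performs like pure random search for exponentially many observations. A chain of fixed length started at the incumbent reaches order $\sqrt d$ after $O(d^{7/4})$ observations. The chain length therefore controls how local the search is, and the transition occurs at $T\asymp(\log n)^{3/2}$. Letting the floor grow with the incumbent value gives the optimal order of progress for budgets up to $d$.

Three questions remain. First, the upper bound on $n(u)$ in Corollary 1 requires $d\ge e^{CT^{2/3}}u^2$, and a localized version of Lemma 6 might weaken this condition. Second, we do not know what the sequential algorithm achieves beyond order $\sqrt d$. Third, our proofs rely on the martingale property of the surrogate, so fixed objectives and misspecified noise would need other arguments.

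## Appendix

### Proof of Lemma 1

With no data, every proposal is accepted. Otherwise let $b$ be a design point nearest to $y$, let $D=D(y)$, and let $y'=y+se_j$ with $|s|\le2h$.

By (3), $|\mu_t|\le C\sqrt\ell$ everywhere, so $0\le z_t\le C\sqrt\ell$. Clipping is 1-Lipschitz, $1/\max\{\sigma,\underline\tau\}$ is a Lipschitz function of $\sigma^2$, and $|(\log\bar\Phi)'(z)|\le1+z$. Thus (3) gives
$$|\log p_t(y')-\log p_t(y)|\le C+C\ell\,|\rho(y'-b)-\rho(y-b)| .$$
By (1), $|\rho_j'(w)|\le2\Theta|w|$. The other factors of $\rho(y-b)$ have product at most $e^{-\theta(D-1)}$. Hence
$$|\rho(y'-b)-\rho(y-b)|\le Ce^{-\theta D}h\,(|y_j-b_j|+h).$$
At least $d/2$ coordinates satisfy $(y_j-b_j)^2\le2D/d\le2Dh^2$. For these, the last bound is at most $Ch^2e^{-\theta D/2}\le C/\ell$. Therefore $p_t(y')/p_t(y)\ge e^{-C}$. □

### Proof of Lemma 3

(a) By (8),
$$k_t(y,y)-k_t(x,y)\ge1-v\varrho^2-(1-v)\varrho-3\epsilon\ge1-\varrho-3\epsilon\ge a .$$
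So $\phi_y(y)-\phi_y(x)\ge a$. Also, $\mu_t(y)-c\ge-2(2+c)$. Taking $w\in\{x,y\}$ in the definition of $\Gamma$ gives
$$\Gamma(y)\ge\mathbb E\big(a\xi-2(2+c)\big)^+\ge e^{-C(2+c)^2}.$$

(b) Along any line in direction $\mathbf e$, the map $w\mapsto\kappa_w$ is twice continuously differentiable in $\mathcal H$. Its first two derivatives $\kappa_w'$ and $\kappa_w''$ have norms at most $\sqrt{2\Theta}$ and $\sqrt\Theta$. Since $\rho_j'(0)=0$, $\kappa_x'$ lies in $\mathcal H_{\{j\}}$, and so in the range of $\Pi$.

Let $F(s)=\langle\kappa_x',(I-P_t)\kappa_{y'+s\mathbf e}\rangle$. By (1) and (9), for $0\le s\le\bar h$ with $\bar h$ small,
$$F'(s)=-\rho(y'-x)\rho_j''(s)-\langle P_t\kappa_x',\kappa_{y'+s\mathbf e}'\rangle\ge\theta e^{-\Theta}-2\Theta\epsilon\ge a_1>0 .$$
Hence $|F(s)|\ge a_1h/4$ on $[0,h]$, except on an interval of length at most $h/2$. Fix $s$ outside that interval and put $y=y'+s\mathbf e$. Then $|\partial_{\mathbf e}\phi_y(x)|\ge ah$. Since $\|\phi_y\|\le1$, we also have $|\partial_{\mathbf e}^2\phi_y|\le\sqrt\Theta$.

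For $0\le u\le1/2$,
$$\mu_t(x+u\mathbf e)=c\rho_j(u)+\langle\Pi\mu_t,\kappa_{x+u\mathbf e}\rangle .$$
Its second derivative is bounded by $C(2+c)$ in absolute value. Its first derivative vanishes at $u=0$, because $x$ is a maximizer and $0<x_j<1$.

With probability at least $1/8$, we have $1\le|\xi|\le2$ and $\xi\,\partial_{\mathbf e}\phi_y(x)>0$. On this event the expression in the definition of $\Gamma$, at $w=x+u\mathbf e$, is at least $ahu-C(2+c)u^2$. Taking $u$ to be a small multiple of $h/(2+c)$ proves the claim. □

### Proof of Lemma 4

Start a *passage* at a stopping time $t_0<\nu$ with $c_{t_0}\le u$. End it at the first $t_1$ with $c_{t_1}\ge2u$ or $t_1=\nu$. Truncate its length at a fixed number for the moment, and let $L$ be its conditional expected length.

We have $c_{t_0}\ge-1$ and $c_{t_1}\le2u+\|\mu_{t_1}-\mu_{t_1-1}\|$. By (F1), the largest increment in the passage has mean at most $(3r^2L)^{1/4}$. Optional stopping gives
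$$K^{-1}(3u)^{-\gamma}L\le2u+1+(3r^2L)^{1/4}.$$
Thus $L\le K(u^{\gamma+1}+u^{4\gamma/3})\le Ku^{\gamma+1}$. Monotone convergence removes the truncation.

Every time being counted belongs to one of a succession of such passages. By (F3), a passage is followed by another with conditional probability at most $u^{-2}\le1/4$. Summing the geometric series completes the proof. □

### Proof of Lemma 5

The claim is trivial for $c\le1$. Let $c>1$ and condition on $J$, which need not be good.

Put $U=-\log(2p_t)$. By (7), $U\ge\Delta^2/(2\bar\tau^2)$ and $\Delta\le\bar\tau(1+U)$. A proposal that raises $U$ by $u>0$ is accepted with probability $e^{-u}$. Each step therefore raises $U$ by at most 1 in conditional expectation.

If no proposal is accepted, then $\rho(y-x)=1$. Otherwise (8) gives $c(1-\rho(y-x))\le\Delta(y)+\zeta$. Decompose according to the first accepted proposal $w=x+se_{J_k}$. Then
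$$c\,\mathbb E[1-\rho(y-x)\mid J]\le\sum_{k=1}^T\int e^{-U(w)}\big\{\bar\tau(1+U(w)+T)+\zeta\big\}\,ds\le C(T+\zeta)\sum_{k=1}^T\int e^{-U(w)/2}\,ds .$$
Since $\Delta(w)\ge(acs^2-\zeta)^+$, each integral on the right is at most $C\sqrt{(1+\zeta)/c}$. It follows that
$$\mathbb E[1-\rho(y-x)\mid J]\le CT^2(1+\zeta)^{3/2}c^{-3/2}.$$
Averaging over $J$ and using $\mathbb E_t\zeta^2\le1$ completes the proof. □

### Proof of Lemma 7

We may assume $d\ge K$, since the bound is otherwise trivial after enlarging $K$.

Call the uniformly drawn design points *anchors*. By Hoeffding's inequality, except with probability $ne^{-d/18}$, each anchor has at least $d/3$ coordinates in $[1/4,3/4]$. A point with more than $3d/4$ coordinates in $\{0,1\}$ is then at distance at least $\sqrt{d/192}$ from every anchor.

Except with probability $1/d$, we also have $\sum_{i\le n}\xi_i^2\le nd$. By (F2), for every $t\le N$, a point with $\mu_t\ge1$ then lies within $R_0=C\sqrt{\log d}$ of the design at time $t$.

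Divide time into epochs. Put $t_0=0$ and $\omega_k=\max\{c_{t_k},2\}/4$. Let $t_{k+1}$ be the first $t>t_k$ with $\|\mu_t-\mu_{t_k}\|>\omega_k$. On $\mathcal E$, for $t_k\le t<t_{k+1}$,
$$\mu_{t_k}(x_t^*)\ge c_t-\omega_k\ge c_{t_k}-2\omega_k\ge1 .$$
So $x_t^*$ lies within $R_0$ of the design at time $t_k$. A chain moves a distance of at most $\sqrt T$. By induction, the incumbents of epoch $k$ lie within $(k+1)(R_0+\sqrt T)$ of an anchor.

Let $Z$ be the number of epochs completed by time $N\wedge\nu$. A completed epoch has $\|\mu_{t_{k+1}}-\mu_{t_k}\|^2>\omega_k^2$, and $2+c_t\le9\omega_k$ within the epoch. Orthogonality of martingale increments gives
$$\mathbb EZ\le81\,\mathbb E\sum_{t<N\wedge\nu}\frac{\operatorname{tr}(P_{t+1}-P_t)}{(2+c_t)^2}.$$
Each numerator is at most $r$, and their sum is at most $d+r$. By (11) and a dyadic decomposition, the terms with $c_t\le u$ contribute at most $Ku^{3/2}$. The others contribute at most $Cd/u^2$. Taking $u=d^{2/7}$ gives $\mathbb EZ\le Kd^{3/7}$.

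Thus $Z+1\le d^{9/20}$, except with probability $Kd^{-1/50}$. For $d\ge K$ we have $d^{9/20}(R_0+\sqrt T)<\sqrt{d/192}$. Outside the exceptional events, the second condition in (6) therefore cannot hold at a time $\nu\le N$ on $\mathcal E$. □
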